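\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\A}{\mathbf A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\LARGE\bf Sparse Local Projections Imply Parsimonious Dynamics: A Dimension-Free Characterization of Multi-Horizon Granger Causality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper asks what one assumes about a large vector autoregression (VAR) by assuming that its local projections are sparse. Suppose that, at every horizon, the projection of $y$ uses at most $k$ predictors and the predictor $x$ enters at most $l$ projections. We show that the Granger-causal coefficient of $x$ on $y$, as a function of the horizon, is a sum of seasonal ARMA responses of total autoregressive order at most $k$, apart from boundedly many exceptions in each range of horizons $[N,2N)$. The numbers of moving-average coefficients and of exceptions have explicit bounds in $k$ and $l$, whatever the dimension and the roots of the VAR. Conversely, every such sequence comes from a VAR whose local projections are all sparse. A version holds when sparsity is imposed only up to a finite horizon. Exponential dependence on $k$ is unavoidable: for $l\ge k^2\ge4$, the largest possible number of exceptions in one range is $l^{\Theta(k)}$.
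\end{abstract}

\section{Introduction}

This paper examines what sparsity of local projections (LPs) says about the dynamics of a high-dimensional VAR. Lasso-type LP methods usually take the horizon-$h$ regression to be sparse, exactly or approximately, at each horizon of interest. Dettaa and Wang (2024) use a band matrix to show that a sparse VAR can have LPs whose supports grow with $h$. They therefore base inference on sparsity of the VAR alone. Their example raises the opposite question. If the LPs do remain sparse, which patterns of multi-horizon Granger causality are still possible?

A small closed subsystem has sparse LPs, but so do some systems in which an effect passes through arbitrarily many variables. Paths can also cancel, so the question cannot be settled from the graph of the VAR. We answer it with no condition on signs, roots or stability, and with bounds that do not involve the dimension.

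First, we characterize the sequences of Granger-causal coefficients that are compatible with row and column sparsity at all horizons. Each is a sum of seasonal ARMA responses with a bounded number of parameters, plus echoes at roughly geometrically spaced horizons. Every sequence of this form occurs.

Second, we show that the same structure appears when sparsity is assumed only up to a horizon $H$, however large the dimension is relative to $H$. For symmetric VAR(1) models it follows that sparsity at a dimension-free number of horizons implies sparsity at all horizons.

Third, we determine how many echoes there can be. When $l\ge k^2$, our upper and lower bounds agree up to a constant factor in the exponent.

All results concern population coefficients. The constants are large and have not been optimized.

\textit{Relevant literature.}
Adamek, Smeekes and Wilms (2024) impose weak sparsity on the LPs. Gao, Liu and Peng (2026) impose exact sparsity and let the horizon diverge. Krampe, Paparoditis and Trenkler (2023) and Dettaa and Wang (2024) restrict the rows and columns of the VAR instead. These papers develop inference from their assumptions, and we know of no earlier description of the dynamics that sparse LPs permit. The classical ARMA representation of a component of a VAR has orders that grow with the dimension (Zellner and Palm, 1974). Cubadda, Hecq and Palm (2009) lower these orders through reduced-rank restrictions, which we do not impose.

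The closest mathematical results are Cohen's (1960) idempotent theorem, its quantitative forms (Green and Sanders, 2008; Sanders, 2020), and the theorem of Klemes (1985). The last describes the idempotent multipliers of $H^1$ in terms of finite sets, arithmetic progressions and lacunary sequences. These theorems treat integer-valued sequences under a bound on a norm. We reach a similar list of building blocks for arbitrary real sequences, with no norm bound. Products of two sparse matrices are also studied in complexity theory, as depth-two linear circuits (Alon, Karchmer and Wigderson, 1990; Radhakrishnan and Ta-Shma, 2000) and through spiky rank (Hambardzumyan et al., 2026). That work mainly seeks lower bounds for particular matrices. In its terms, Theorem~\ref{th:finite} is a structure theorem for all Hankel matrices of bounded spiky rank.

\textit{Outline.}
Section~\ref{sec:mot} describes two mechanisms that keep LPs sparse. Section~\ref{sec:main} shows that they generate every possible causal profile. Section~\ref{sec:impl} draws implications, and Section~\ref{sec:con} closes with open questions. The Appendix contains all proofs.

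\textit{Notation.}
The $j$th unit vector is $e_j$. For a vector $v$, we write $v(j)$ for its $j$th entry, $\|v\|_0=|\supp v|$, and $v|_T$ for the vector obtained by setting the entries outside $T$ to zero. Intervals of horizons consist of integers. The forward shift on sequences is $(Ff)(h)=f(h+1)$.

\section{Econometric motivation}\label{sec:mot}

\subsection{Granger-causal coefficients across horizons}

Let $w_t$ follow a $d$-dimensional VAR($p$) with white-noise innovations, state $W_t=(w_t',\dots,w_{t-p+1}')'$ and companion matrix $\A$. Let $y$ index a coordinate of $w_t$ and let $x$ index a coordinate of $W_t$. Put
\[
\beta_h=(\A^h)'e_y,\qquad \gamma_h=\A^he_x,\qquad \psi(h)=e_y'\A^he_x .
\]
The LP of $y_{t+h}$ is $\beta_h'W_t$. The vector $\gamma_h$ lists the coefficients on the predictor $x$ in the LPs of all coordinates of $W_{t+h}$. We call their common entry $\psi$ the \emph{causal profile} of $x$ on $y$.

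A variable is Granger non-causal for $y$ at horizon $h$ exactly when the profiles of its $p$ lags vanish at $h$ (Dufour and Renault, 1998). For the most recent lag, $\psi$ is the reduced-form impulse response. Our analysis rests on the identity
\begin{equation}\label{eq:fact}
\psi(a+b)=\beta_a'\gamma_b,\qquad a,b\ge0 .
\end{equation}

\subsection{Sparsity can survive at every horizon}

A \emph{seasonal component} of period $q$, order $r$ and width $M$, all positive integers, is a sequence $s:\Z\to\R$ with two properties. It vanishes outside $M$ residue classes modulo $q$, and
\[
P(F^q)s=0
\]
for a real polynomial $P$ of degree $r$ with $P(0)\ne0$. Then $\sum_{h\ge0}s(h)z^h=\Theta(z)/\Phi(z^q)$, where $\Phi$ has degree $r$ and $\Theta$ has at most $rM$ nonzero coefficients. Thus $s$ is the response of a seasonal ARMA filter whose parameter count does not depend on $q$. Ordinary ARMA dynamics correspond to $q=1$. A ring of $q$ blocks, each containing $r$ variables, produces such a response.

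An \emph{echo} of load $E$ is a finitely supported sequence $\varepsilon(1),\varepsilon(2),\dots$ with at most $E$ nonzero values in each octave $[N,2N)$, $N\ge1$. A ladder produces it: one chain leads away from $x$, another leads to $y$, and widely spaced rungs join the two.

Consider profiles of the form
\begin{equation}\label{eq:rep}
\psi(h)=\sum_i s_i(h)+\varepsilon(h),\qquad h\ge1,
\end{equation}
and call $K=\sum_ir_iM_i+E$ the \emph{size} of the representation.

\begin{proposition}\label{pr:conv}
Every sequence with a representation \eqref{eq:rep} of size $K$ is a causal profile of a VAR(1) in which each row and each column of each power $\A^h$ has at most $K+3$ nonzero entries. The VAR is stable if the roots of the polynomials $P_i$ lie inside the unit circle.
\end{proposition}

The proof is in the Appendix. The ladder is a dynamic form of the familiar splitting of a lacunary Hankel matrix along its diagonal; compare Fournier and Wagner (2015).

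\subsection{Sparse rows alone do not restrict the profile}\label{sec:rows}

Take any numbers $\psi(1),\dots,\psi(D)$. Form a chain $\zeta_{D-1}\to\dots\to\zeta_0=y$ with unit weights, and add an edge $x\to\zeta_{h-1}$ of weight $\psi(h)$ for each $h$. This VAR(1) has the prescribed profile, and every row of every $\A^h$ has at most two nonzero entries. A restriction on $\psi$ therefore requires a condition on the column $\gamma_h$.

If $|\psi(h)|\le\rho^h$ with $\rho<1$, the same example has $\sum_j|\gamma_h(j)|^\mu\le(1-\rho^\mu)^{-1}$ for all $h$ and all $\mu>0$. Bounds of this weak type cannot force parsimony either. We accordingly count nonzero coefficients, as in the band-matrix example of Dettaa and Wang (2024). Section~\ref{sec:near} allows a small remainder.

\section{Structure of causal profiles}\label{sec:main}

\subsection{Assumptions}

Let $k,l\ge1$ be integers, let $H\le\infty$, and write $Q=2kl$.

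\begin{assumption}\label{as}
For every integer $h$ with $0\le h\le H$:
\begin{enumerate}[(i)]
\item \textup{(Few predictors for $y$)} $\|\beta_h\|_0\le k$;
\item \textup{(Few equations containing $x$)} $\|\gamma_h\|_0\le l$.
\end{enumerate}
\end{assumption}

This is the exact form of the row and column condition that Dettaa and Wang (2024) place on $\A$, applied to one row and one column of its powers. If $x$ enters at most $l_0\ge1$ of the $d$ LP equations at each horizon, part (ii) holds with $l=pl_0$. The other rows and columns may be dense.

\subsection{Theoretical results}

\begin{theorem}[All horizons]\label{th:all}
Let Assumption~\ref{as} hold with $H=\infty$. Then $\psi$ has a representation \eqref{eq:rep} in which
\[
\sum_ir_i\le k,\qquad M_i\le Q^{24k^2},\qquad E\le Q^{21k}.
\]
\end{theorem}

Together with Proposition~\ref{pr:conv}, this answers our question. A family of sequences consists of causal profiles of VARs satisfying Assumption~\ref{as} at all horizons, with common $k$ and $l$, \emph{if and only if} its members have representations \eqref{eq:rep} of uniformly bounded size.

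\begin{theorem}[Finitely many horizons]\label{th:finite}
Let Assumption~\ref{as} hold, and let $N$ be an integer with $3\le N\le H/2$. There are seasonal components $s_i$ with
\[
\sum_ir_i\le k,\qquad M_i\le Q^{24k^2},\qquad q_i\le N/(3k^2),
\]
such that $\psi$ differs from $\sum_is_i$ at no more than $Q^{27k^2}$ of any $N$ consecutive horizons in $[N,H]$. The conclusion also holds for any sequence $\psi$ and any vectors $\beta_a,\gamma_b$ that satisfy the sparsity bounds and \eqref{eq:fact} for $0\le a,b\le H$, whether or not they come from a VAR.
\end{theorem}

Both theorems are proved in the Appendix.

\medskip
\noindent\textbf{Remarks.}
\begin{enumerate}[(i)]
\item The bound $\sum_i r_i\le k$ is best possible. A scalar AR($k$) with distinct positive roots satisfies Assumption~\ref{as} with $l=k$, and a component of order $r$ accounts for at most $r$ positive roots. By transposing $\A$, one may exchange $k$ and $l$ in both theorems.

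\item Causality that dies out must be rare. If $\psi(h)=0$ for all large $h$, then $\psi=\varepsilon$ and $\psi(h)=0$ for $h\ge dp$. The coefficient is then nonzero at no more than $Q^{21k}\lceil\log_2 dp\rceil$ horizons. Without Assumption~\ref{as}(ii), it can be nonzero at $d-1$ horizons, by Section~\ref{sec:rows}.

\item The Skolem--Mahler--Lech theorem (Lech, 1953) gives part of Theorem~\ref{th:all}. It shows that $\supp\beta_h$ is eventually periodic, and so yields an eventual recurrence of order at most $k$ at some lag $q$. When no ratio of distinct nonzero eigenvalues is a root of unity, this reduces to an ordinary recurrence of order at most $k$. In general it leaves up to $kq$ free values, and $q$ can grow with $d$. It says nothing about the echo or about finite $H$.

\item The proof partitions the predictors in $\beta_a$ into groups whose contributions to \eqref{eq:fact} are the same for many values of $a$. If the contribution of a group is nonzero too often, either the group can be split further or its contribution is seasonal. Peeling off parts by means of translates goes back to proofs of Cohen's theorem (It\^o and Amemiya, 1964). Sunflowers were applied to sparse factorizations by Alon, Karchmer and Wigderson (1990). The construction of the period imitates the generation of an algebraic group by irreducible subsets (Borel, 1991), with a probability estimate in the manner of Schwartz (1980).
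\end{enumerate}

\subsection{The number of echoes is exponential in the sparsity}

\begin{proposition}\label{pr:sharp}
Let $l\ge k\ge2$ and $D=\lceil l/(k-1)\rceil^{k-1}$. There is a stable VAR(1) satisfying Assumption~\ref{as} with $H=\infty$ whose profile equals $1$ for $1\le h\le D$ and $0$ for $h>D$. Every representation \eqref{eq:rep} of this profile has $E\ge D/2$.
\end{proposition}

The construction uses the partial-sum coordinates of Fenwick (1994). For $l=k$ it gives $E\ge2^{k-2}$. For $l\ge k^2$, it and Theorem~\ref{th:all} place the largest possible load between $l^{k/6}$ and $l^{42k}$.

\section{Implications}\label{sec:impl}

\subsection{Aggregation and symmetric systems}

Aggregating heterogeneous AR(1) responses gives profiles of the form $\int\lambda^h\,d\nu(\lambda)$ (Granger, 1980). Sparse LPs leave room for only $k$ distinct degrees of persistence.

\begin{proposition}\label{pr:mix}\leavevmode
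\begin{enumerate}[(i)]
\item Let Assumption~\ref{as} hold with $H\ge Q^{32k^2}$. Suppose $\psi(h)=\int\lambda^h\,d\nu(\lambda)$ for $1\le h\le H$, where $\nu$ is a finite positive measure on a bounded subset of $(0,\infty)$. Then $\nu$ has at most $k$ support points.
\item Let $p=1$, let $\A$ be symmetric, and suppose $\|\beta_h\|_0\le k$ for $h\le2(2k^2)^{32k^2}$. Then $\|\beta_h\|_0\le k$ for all $h$. One set of at most $k$ predictors serves all odd horizons, and one serves all positive even horizons.
\end{enumerate}
\end{proposition}

Part (i) excludes the response of a fractionally integrated process, for which $\nu$ is a beta distribution. For such infinite mixtures, unboundedness of $k+l$ also follows from the circuit bounds of Radhakrishnan and Ta-Shma (2000). Part (ii) needs only the usual sparsity of one regression per horizon. It fails without symmetry, since a long chain can separate $y$ from a dense equation.

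\subsection{Nearly sparse projections}\label{sec:near}

Theorem~\ref{th:finite} is stable under small dense perturbations, uniformly in the dimension.

\begin{proposition}\label{pr:near}
For all $k$, $l$, finite $H$, and $R,\delta>0$, there is $\tau>0$, not depending on $d$, $p$ or $\A$, with the following property. Suppose that, for $0\le h\le H$, the vectors $\beta_h$ and $\gamma_h$ have Euclidean norm at most $R$ and lie within Euclidean distance $\tau$ of a $k$-sparse and an $l$-sparse vector, respectively. Then $\psi$ is uniformly within $\delta$ on $[0,H]$ of a sequence satisfying the conclusion of Theorem~\ref{th:finite}.
\end{proposition}

\section{Conclusion}\label{sec:con}

Exact sparsity of LPs across horizons restricts the shape of the dynamics as well as the number of regressors. When a row and a column stay sparse, their common coefficient follows a seasonal ARMA law with a bounded number of parameters, up to a bounded number of echoes per octave. Every such law is attainable, and the dimension of the VAR plays no role in the bounds.

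Two quantitative questions remain open. We do not know whether the exponent of order $k^2$ in the bound on the widths can be lowered to order $k$. For $l=k$, we locate the largest echo load only between $2^{k-2}$ and $k^{O(k)}$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adamek, R., Smeekes, S. and Wilms, I. (2024). Local projection inference in high dimensions. \emph{Econometrics Journal} 27.

Alon, N., Karchmer, M. and Wigderson, A. (1990). Linear circuits over GF(2). \emph{SIAM Journal on Computing} 19.

Borel, A. (1991). \emph{Linear Algebraic Groups}, 2nd edn. Springer.

Cohen, P. J. (1960). On a conjecture of Littlewood and idempotent measures. \emph{American Journal of Mathematics} 82.

Cubadda, G., Hecq, A. and Palm, F. C. (2009). Studying co-movements in large multivariate data prior to multivariate modelling. \emph{Journal of Econometrics} 148.

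Dettaa, E. and Wang, E. (2024). Sparse VARs do not imply sparse local projections: robust inference for high-dimensional Granger causality. arXiv:2410.04330.

Dufour, J.-M. and Renault, E. (1998). Short run and long run causality in time series: theory. \emph{Econometrica} 66.

Erd\H{o}s, P. and Rado, R. (1960). Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society} 35.

Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience} 24.

Fournier, J. J. F. and Wagner, B. G. (2015). Paley's theorem for Hankel matrices via the Schur test. arXiv:1505.01760.

Gao, J., Liu, F. and Peng, B. (2026). Inference for high-dimensional local projection. arXiv:2602.10415.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14.

Green, B. and Sanders, T. (2008). A quantitative version of the idempotent theorem in harmonic analysis. \emph{Annals of Mathematics} 168.

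Hambardzumyan, L., Myasnikov, K., Riazanov, A., Shirley, M. and Shraibman, A. (2026). Spiky rank and its applications to rigidity and circuits. arXiv:2602.23503.

It\^o, T. and Amemiya, I. (1964). A simple proof of the theorem of P. J. Cohen. \emph{Bulletin of the American Mathematical Society} 70.

Klemes, I. (1985). \emph{Idempotent Multipliers of $H^1$ on the Circle}. Part I of PhD thesis, California Institute of Technology.

Krampe, J., Paparoditis, E. and Trenkler, C. (2023). Structural inference in sparse high-dimensional vector autoregressions. \emph{Journal of Econometrics} 234.

Lech, C. (1953). A note on recurring series. \emph{Arkiv f\"or Matematik} 2.

Radhakrishnan, J. and Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM Journal on Discrete Mathematics} 13.

Sanders, T. (2020). Bounds in Cohen's idempotent theorem. \emph{Journal of Fourier Analysis and Applications} 26.

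Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. \emph{Journal of the ACM} 27.

Zellner, A. and Palm, F. (1974). Time series analysis and simultaneous equation econometric models. \emph{Journal of Econometrics} 2.
\par}

\clearpage
\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\begin{center}{\Large\bf Appendix}\end{center}

\section{Guide to the appendix}

Section~\ref{A:main} proves the results of the text. Both theorems follow from Lemma~\ref{le:dec}. That lemma and three others are stated in Section~\ref{A:aux} and proved in Section~\ref{A:pf}.

An \emph{exponential polynomial} is a real sequence on $\Z$ of the form $\sum_\lambda p_\lambda(h)\lambda^h$, with finitely many nonzero complex $\lambda$ and polynomials $p_\lambda$. These are the two-sided solutions of linear recurrences with constant coefficients. They are closed under sums, products and shifts, and one that vanishes for all large $h$ is identically zero.

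We use the sunflower lemma of Erd\H{o}s and Rado (1960): among more than $w!\,s^w$ distinct sets of size $w$, there are $s+1$ whose pairwise intersections all equal the same set, called the core.

Given an integer $N$ with $3\le N\le H/2$, put
\[
n=\lfloor N/3\rfloor,\quad \Delta=\lfloor n/k\rfloor,\quad I=[n,2n-1],\quad V_m=[2n+m\Delta,\ H+n-m\Delta].
\]
Then $H\ge6n$, and $V_m\supset[3n,H]\supset[N,H]$ for $m\le k$. A \emph{short interval} is a set of $\Delta+1$ consecutive integers. Since $\Delta+1\ge(n+1)/k\ge N/(3k)$, any $N$ consecutive integers are covered by $3k$ short intervals.

For $a\in I$ and $g\in V_0$ we have $0\le g-a\le H$. The part of $\psi$ transmitted through a set $T$ of predictors at horizon $a$ is
\[
\psi_{a,T}(g)=(\beta_a|_T)'\gamma_{g-a},\qquad g\in V_0 .
\]
By \eqref{eq:fact}, these functions add up to $\psi$ when $T$ runs over a partition of $\supp\beta_a$.

\section{Proofs of main results}\label{A:main}

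\begin{proof}[\textbf{Proof of Proposition~\ref{pr:conv}}]
We describe the transition matrix and omit the innovations. The variable $x$ has no incoming edge and $y$ has no outgoing edge. Between them we place disjoint networks in parallel, so their contributions to the profile add.

\textit{Rings.} For a component $s$, let $\sigma_j=(s(2+j+iq))_{i=0}^{r-1}$ for $0\le j<q$. At most $M$ of these vectors are nonzero. A companion matrix $C$ of $P$ gives $s(2+j+iq)=e_1'C^i\sigma_j$ for all $i\ge0$. Introduce blocks $z_0,\dots,z_{q-1}\in\R^r$ with
\[
z_{0,t}=C'z_{q-1,t-1}+e_1x_{t-1},\qquad z_{j,t}=z_{j-1,t-1}\quad(j\ge1),
\]
and add $\sum_j\sigma_j'z_{j,t-1}$ to the equation for $y_t$. This contributes $s(h)$ for $h\ge2$ and $0$ for $h=1$. Within the ring, each block is mapped to a single block in $h$ steps, and distinct blocks go to distinct blocks. Hence a row or column of $\A^h$ indexed by a ring variable has at most $r+1$ nonzero entries. At most $rM$ variables of the ring appear in the row of $y$, and at most $r$ in the column of $x$.

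\textit{Ladder.} Replace $\varepsilon(1)$ by $\psi(1)$. Take sufficiently long finite chains $x=\xi_0\to\xi_1\to\cdots$ and $\cdots\to\zeta_1\to\zeta_0=y$ with unit weights. For each $g\in\supp\varepsilon$, add the rung $\xi_{\lfloor(g-1)/2\rfloor}\to\zeta_{\lceil(g-1)/2\rceil}$ with weight $\varepsilon(g)$. The path from $x$ to $y$ through this rung has length $g$, so the total profile is $\psi$.

A walk of length $h\ge1$ that starts at $\xi_i$, or ends at $\zeta_i$, can use rung $g$ only if $i+h\le g\le2(i+h)$. There are at most $E+1$ such rungs, and the rung determines the walk. At most one further walk uses no rung. The ladder thus contributes at most $E+2$ entries to any row or column. Adding the rings and the $(y,x)$ entry gives at most $K+3$.

Finally, the nonzero eigenvalues of $\A$ are $q_i$th roots of the roots of the $P_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:all}}]
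By the Jordan form of $\A$, a sequence $f(g)=v'\A^{g-a}e_x$ agrees for large $g$ with a unique exponential polynomial $f^\infty$, which satisfies a recurrence of order at most $dp$. Put $\varepsilon=\psi-\psi^\infty$ on $h\ge1$. This sequence has finite support. For each $N\ge3$, Lemma~\ref{le:dec} gives $\psi=\sum_i\phi_i$ on $[N,\infty)$, and hence $\psi^\infty=\sum_i\phi_i^\infty$.

\textit{Step 1: The echo.} If $\phi_i$ is of type (b) or (c), then $\phi_i=\phi_i^\infty$ on $[N,\infty)$. Suppose it is of type (a), and let $C\subset[0,\Delta]$ have more than $kQ^{18k}$ elements. The exponential polynomial $\prod_{c\in C}\phi_i^\infty(g+c)$ vanishes for large $g$, so it vanishes for every $g$. Thus $\phi_i^\infty$, like $\phi_i$, has at most $kQ^{18k}$ nonzero values in each short interval. The number of nonzero values of $\varepsilon=\sum_i(\phi_i-\phi_i^\infty)$ in $[N,2N)$ is therefore at most
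\[
k\cdot3k\cdot2kQ^{18k}\le Q^{21k}.
\]
For $N\le2$ this bound is trivial.

\textit{Step 2: The seasonal components.} Choose $N$ so large that $\Delta\ge dp\,(kQ^{24k^2}+1)$. A nonzero $\phi_i^\infty$ has a nonzero value among any $dp$ consecutive integers. Hence $\phi_i^\infty=0$ for types (a) and (b). It follows that $\psi^\infty$ is the sum of the seasonal components of type (c), whose orders add up to at most $\sum_i|T_i|\le k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:finite}}]
Take for the $s_i$ the components of type (c) in Lemma~\ref{le:dec}. Among $N$ consecutive horizons in $[N,H]$, the remaining $\phi_i$ together have at most $k\cdot3k\cdot kQ^{24k^2}\le Q^{27k^2}$ nonzero values. The lemmas use only the sparsity bounds and \eqref{eq:fact} for $0\le a,b\le H$, which gives the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:sharp}}]
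Let $B=\lceil l/(k-1)\rceil\ge2$, so that $D=B^{k-1}$. Let $x_t$ be white noise and, omitting innovations, let $z_{1,t}=x_{t-1}$ and $z_{i,t}=z_{i-1,t-1}$ for $2\le i\le D$. The transition matrix is nilpotent. For $1\le j\le D$, obtain $j^-$ by replacing the last nonzero base-$B$ digit of $j$ with zero. Take as the variables of the VAR the series $x$ and
\[
\tilde z_j=\sum_{j^-<i\le j}z_i,\qquad 1\le j\le D .
\]
This change of coordinates is triangular with unit diagonal. Set $y=\tilde z_D=\sum_iz_i$.

For $1\le h\le D$, the LP of $y_{t+h}$ is $x_t+\sum_{i\le D-h}z_{i,t}$. The integer $D-h$ has at most $k-1$ nonzero digits, so the last sum is a sum of at most $k-1$ of the $\tilde z_j$. Hence $\|\beta_h\|_0\le k$ and $\psi(h)=1$.

The support of $\gamma_h$ is $\{j:j^-<h\le j\}$. Suppose that the last nonzero digit of such a $j<D$ has place value $B^i$, where $0\le i\le k-2$. Then $j^-$ is the largest multiple of $B^{i+1}$ below $h$, which leaves at most $B-1$ choices of $j$. Counting $j=D$ as well, $\|\gamma_h\|_0\le(k-1)(B-1)+1\le l$.

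For $h>D$ both vectors vanish. In any representation \eqref{eq:rep}, the exponential polynomial $\sum_is_i$ vanishes eventually and hence identically. So $\varepsilon=\psi$, which is nonzero throughout the octave beginning at $\lceil D/2\rceil$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:mix}}]
(i) We may take $H$ finite. Apply Theorem~\ref{th:finite} with $N=\lfloor H/2\rfloor$, and put $\Pi(z)=\prod_iP_i(z^{q_i})$. This polynomial has degree at most $N/3$, at most $2^k$ terms and at most $k$ positive roots. Suppose $\nu$ has more than $k$ support points. Then
\[
\bigl(\Pi(F)^2\psi\bigr)(g)=\int\lambda^g\,\Pi(\lambda)^2\,d\nu(\lambda)>0,\qquad N\le g<4N/3 .
\]
The left side involves only horizons in $[N,2N)$, and $\Pi(F)$ annihilates every $s_i$. It is therefore nonzero for at most $4^kQ^{27k^2}$ of these $g$. Thus $N\le3\cdot4^kQ^{27k^2}$ and $H\le7\cdot4^kQ^{27k^2}<Q^{32k^2}$, a contradiction.

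(ii) For each positive eigenvalue $\mu$ of $\A^2$, let $\pi_\mu$ be the projection of $e_y$ on its eigenspace. Apply (i) to $\A^2$ with $x=y$ and $l=k$. The profile is $\sum_\mu\mu^h\|\pi_\mu\|_2^2$, so at most $k$ of the $\pi_\mu$ are nonzero. For $i\ge1$,
\[
\beta_{2i}=\sum_\mu\mu^i\pi_\mu,\qquad \beta_{2i-1}=\sum_\mu\mu^{i-1}\A\pi_\mu .
\]
By Descartes' rule of signs for exponential sums, each coordinate of either sequence is identically zero or has at most $k-1$ zeros. If $k+1$ coordinates of one sequence were not identically zero, they would all be nonzero at some $i\le k^2$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:near}}]
Otherwise there is a sequence of counterexamples with $\tau\to0$. In each of them, the sparse approximants $\tilde\beta_h,\tilde\gamma_h$, $0\le h\le H$, involve at most $(k+l)(H+1)$ coordinates in total. After relabeling coordinates, they lie in a fixed bounded subset of $\R^{(k+l)(H+1)}$. Moreover, $|\tilde\beta_a'\tilde\gamma_b-\psi(a+b)|\le2R\tau+\tau^2$. Along a subsequence, the approximants and $\psi(0),\dots,\psi(2H)$ converge. The limits satisfy the sparsity bounds and \eqref{eq:fact}, so Theorem~\ref{th:finite} applies to the limit of $\psi$. This is a contradiction.
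\end{proof}

\section{Auxiliary lemmas}\label{A:aux}

Assumption~\ref{as} is in force throughout, and $3\le N\le H/2$.

\begin{lemma}[Decomposition]\label{le:dec}
There are $a\in I$ and a partition of $\supp\beta_a$ into nonempty sets $T_1,\dots,T_m$, with $0\le m\le k$, such that each $\phi_i=\psi_{a,T_i}$, as a function on $V_m$, is of one of the following types.
\begin{enumerate}[(a)]
\item It has at most $kQ^{18k}$ nonzero values in each short interval.
\item It is the restriction of an exponential polynomial and has at most $kQ^{24k^2}$ nonzero values in each short interval.
\item It is the restriction of a seasonal component of order at most $|T_i|$, width at most $Q^{24k^2}$ and period at most $\Delta/k$.
\end{enumerate}
\end{lemma}

If $\beta_a=0$ for some $a\in I$, the lemma holds with $m=0$. We exclude this case from now on.

An \emph{$m$-split} consists of positive integers $k_1,\dots,k_m$, functions $\phi_1,\dots,\phi_m$ on $V_m$, a set $G\subset I$, and for each $a\in G$ a partition $S_1(a),\dots,S_m(a)$ of $\supp\beta_a$, such that
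\begin{gather}
|S_i(a)|=k_i\quad\text{and}\quad\psi_{a,S_i(a)}=\phi_i\ \text{ on }V_m\qquad\text{for all }a\in G\text{ and all }i,\label{eq:split}\\
|G|\ge n\,(4k^2)^{-m}\,k_1!\cdots k_m!/k!\,.\label{eq:dens}
\end{gather}
A $1$-split exists: take $\phi_1=\psi$ and let $k_1$ be the most frequent value of $\|\beta_a\|_0$ on $I$. Every split has $m\le k$. Fix one with $m$ maximal. By \eqref{eq:dens},
\[
|G|\ge\alpha n,\qquad \alpha:=(4k^3)^{-k}\ge Q^{-3k}.
\]
Fix also an index $i$, and write $\phi=\phi_i$, $\kappa=k_i$, $S(a)=S_i(a)$ and $v_a=\beta_a|_{S(a)}$. Then
\begin{equation}\label{eq:piece}
\phi(g)=v_a'\gamma_{g-a}\qquad(a\in G,\ g\in V_m).
\end{equation}
Call $(a_1,a_2)\in G^2$ \emph{linked} if $\psi_{a_1,T_1}=\psi_{a_2,T_2}$ on $V_{m+1}$ for some nonempty proper subsets $T_1\subset S(a_1)$ and $T_2\subset S(a_2)$.

\begin{lemma}[No further split]\label{le:link}
At least half of the pairs in $G^2$ are not linked.
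\end{lemma}

\begin{lemma}[Counting nonzero values]\label{le:count}
Let $C\subset[0,\Delta]$ and $g_0\in\Z$ be such that $g_0+c\in V_m$ and $\phi(g_0+c)\ne0$ for all $c\in C$. Suppose that, for each $a\in\Z$ and each set $S$, at most $L$ elements $c\in C$ satisfy $a+c\in G$ and $S(a+c)=S$. Then $|C|\le LQ^{18k}$.
\end{lemma}

In the next lemma, congruence modulo $0$ means equality.

\begin{lemma}[Finding the period]\label{le:per}
Suppose that $\phi\ne0$ and that, for some short interval $J$, the vectors $v_a$, $a\in G\cap J$, are linearly dependent. Then $\phi$ extends to an exponential polynomial, and there is an integer $q\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item If $q\ge1$, then $P(F^q)\phi=0$ for a real polynomial $P$ with $1\le\deg P\le\kappa$ and $P(0)\ne0$.
\item Elements $a\in G$ that lie in one short interval and share the same $S(a)$ occupy at most $Q^{6k^2}$ classes modulo $q$.
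\end{enumerate}
\end{lemma}

\section{Proofs of the lemmas}\label{A:pf}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:dec}}]
We use Lemmas~\ref{le:count} and~\ref{le:per}. Take any $a\in G$ and $T_i=S_i(a)$, and consider $\phi=\phi_i$. If $\phi=0$, it is of type (a).

Suppose the vectors $v_a$, $a\in G\cap J$, are linearly independent for every short interval $J$. Then at most $\kappa$ of them share a support. Lemma~\ref{le:count} with $L=k$ gives type (a).

Otherwise let $q$ be as in Lemma~\ref{le:per}. Given a short interval, select one point of $\supp\phi\cap V_m$ in that interval from each class modulo $q$ that has one. By Lemma~\ref{le:per}(ii), Lemma~\ref{le:count} applies to the selected points with $L=Q^{6k^2}$. So there are at most $Q^{6k^2+18k}\le Q^{24k^2}$ such classes.

If $q=0$ or $q>\Delta/k$, each class has at most $k$ points in a short interval, and $\phi$ is of type (b). If $1\le q\le\Delta/k$, fix a short interval inside $V_m$. It contains $k$ consecutive members of every class. By the recurrence in Lemma~\ref{le:per}(i), if $\phi$ vanishes at these members, it vanishes on the whole class. Hence $\phi$ is of type (c).
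\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:link}}]
Suppose that more than half of the pairs are linked. The relation is symmetric, so at least $|G|^2/4$ ordered pairs have witnesses $T_1,T_2$ with $\binom{\kappa}{|T_2|}\le\binom{\kappa}{|T_1|}$. Choose such witnesses for each of these pairs.

By the pigeonhole principle, fix in turn the element $a_2$ (at most $|G|$ choices), the sizes $t_1=|T_1|$ and $t_2=|T_2|$ (at most $k^2$ choices), and the set $T_2$ (at most $\binom\kappa{t_2}\le\binom{\kappa}{t_1}$ choices). The first coordinates $a_1$ that remain form a set $G'$ with
\[
|G'|\ge\frac{|G|}{4k^2}\cdot\frac{t_1!\,(\kappa-t_1)!}{\kappa!}.
\]
For each $a_1\in G'$, divide $S(a_1)$ into its witness $T_1$ and the complement. On $V_{m+1}$, the two parts transmit $\psi_{a_2,T_2}$ and $\phi-\psi_{a_2,T_2}$, neither of which depends on $a_1$. Keeping the other parts unchanged, we obtain \eqref{eq:split} and \eqref{eq:dens} with $m+1$ in place of $m$. This contradicts maximality.
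\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:count}}]
Put $n_0=(2k)!\,(6kl)^{2k}\le(12k^2l)^{2k}\le Q^{8k}$. For integers $a_1,a_2$, let $C(a_1,a_2)$ be the set of $c\in C$ for which $(a_1+c,a_2+c)$ belongs to $G^2$ and is not linked. We claim that
\begin{equation}\label{eq:claim}
|C(a_1,a_2)|\le2Ln_0 .
\end{equation}
The set is empty unless $a_1,a_2\in[0,2n-1]$. Summing \eqref{eq:claim} over $a_1,a_2$ and using Lemma~\ref{le:link} gives $|C|\,|G|^2/2\le8Ln_0n^2$. Hence $|C|\le16Ln_0\alpha^{-2}\le LQ^{18k}$. It remains to prove \eqref{eq:claim}. Suppose it fails.

\textit{Step 1: A sunflower.} Repeatedly choose an element $c$ of $C(a_1,a_2)$ and discard those that share $S(a_1+c)$ or $S(a_2+c)$ with it. Each round removes at most $2L$ elements. We obtain more than $n_0$ elements for which the sets $S(a_1+c)$ are distinct and the sets $S(a_2+c)$ are distinct.

Apply the sunflower lemma to the disjoint unions $S(a_1+c)\sqcup S(a_2+c)$, taken in two copies of the index set. This gives $C'\subset C(a_1,a_2)$ with $|C'|=6kl+1$, and cores $T_1,T_2$, such that
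\[
S(a_j+c)\cap S(a_j+c')=T_j\qquad(j=1,2;\ c\ne c'\text{ in }C').
\]

\textit{Step 2: The cores are proper and nonempty.} Distinct sets of equal size are not nested, so $T_j\ne S(a_j+c)$. By \eqref{eq:piece}, $v_{a_j+c}'\gamma_{g_0-a_j}=\phi(g_0+c)\ne0$. Thus each $S(a_j+c)$, $c\in C'$, meets $\supp\gamma_{g_0-a_j}$, which has at most $l$ elements. Since $|C'|>l$, two of these sets share an element. Hence $T_j\ne\emptyset$.

\textit{Step 3: Pruning.} Let $\omega_c=(v_{a_1+c}|_{T_1},\,v_{a_2+c}|_{T_2})$. These vectors span a space of dimension at most $2k$. As long as deleting at most $2l$ elements of $C'$ lowers the dimension of the span, delete them. This happens at most $2k$ times, so at least $2kl+1$ elements survive. Call the surviving set $C'$ again. A linear equation satisfied by $\omega_c$ for all but $2l$ elements of $C'$ is now satisfied for all of them.

\textit{Step 4: A link.} Fix $c_0\in C'$. Let $g\in V_{m+1}$ and $t=g-c_0$. For every $c\in C'$ we have $t+c\in V_m$, so \eqref{eq:piece} gives
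\[
v_{a_1+c}'\gamma_{t-a_1}=\phi(t+c)=v_{a_2+c}'\gamma_{t-a_2}.
\]
For each $j$, the sets $S(a_j+c)\setminus T_j$ are pairwise disjoint, so at most $l$ of them meet $\supp\gamma_{t-a_j}$. Therefore
\[
(v_{a_1+c}|_{T_1})'\gamma_{t-a_1}=(v_{a_2+c}|_{T_2})'\gamma_{t-a_2}
\]
for all but $2l$ elements $c\in C'$. This equation is linear in $\omega_c$, so by Step 3 it holds at $c_0$. There it reads $\psi_{a_1+c_0,T_1}(g)=\psi_{a_2+c_0,T_2}(g)$. Since $g\in V_{m+1}$ was arbitrary, the pair $(a_1+c_0,a_2+c_0)$ is linked. This contradicts $c_0\in C(a_1,a_2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:per}}]
\textit{Step 1: Extension.} The $v_a$ are nonzero, so the dependence can be written as $\sum_{c=0}^R\lambda_cv_{a+c}=0$, where $1\le R\le\Delta$, $\lambda_0\lambda_R\ne0$, and terms with $a+c\notin G$ are absent. Multiplying by $\gamma_{g-a}$ gives $\sum_c\lambda_c\phi(g+c)=0$ whenever $[g,g+R]\subset V_m$. Hence $\phi$ extends to a solution of this recurrence on $\Z$.

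Let $\mathcal M$ be the space of all two-sided solutions. The shift $F$ is invertible on $\mathcal M$, and restriction to $[2n,3n]$ is injective on $\mathcal M$ because $R\le n$. Since $[3n,5n]\subset V_m$, equation \eqref{eq:piece} gives
\begin{equation}\label{eq:dict}
(F^a\phi)(b)=v_a'\gamma_b\qquad(a\in G,\ b\in[2n,3n]).
\end{equation}

\textit{Step 2: Spread sets.} For a finite nonempty $X\subset\Z$, let $U(X)$ be the span of the sequences $F^c\phi$, $c\in X$. Put $\eta=\alpha/(4kQ^k)\ge Q^{-6k}$. Call $X$ \emph{spread} if every proper subspace of $U(X)$ contains $F^c\phi$ for at most $\eta|X|$ elements $c\in X$. Translates of spread sets are spread. If $\dim U(X)=1$, then $X$ is spread, because $\phi\ne0$.

Let $X_1,\dots,X_\kappa\subset[0,\Delta]$ be spread, and put $U=U(X_1+\dots+X_\kappa)$. Let $c=c_1+\dots+c_\kappa$, where the $c_j$ are independent and uniform on the $X_j$. Every nonzero linear functional $\Lambda$ on $U$ satisfies
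\begin{equation}\label{eq:sz}
\Pr\{\Lambda(F^c\phi)=0\}\le\kappa\eta .
\end{equation}
To see this, start from a fixed tuple at which the value is nonzero, and replace its entries by $c_1,\dots,c_\kappa$ one at a time. At step $j$, let $t$ be the sum of the other current entries. If the current value is nonzero, then $f\mapsto\Lambda(F^tf)$ is a nonzero functional on $U(X_j)$. It vanishes at $F^{c_j}\phi$ with conditional probability at most $\eta$.

\textit{Step 3: The space $U$ has dimension at most $\kappa$.} Since $0\le c\le n$, we have $\sum_{a=0}^{2n-1}\Pr\{a+c\in G\}=|G|$. Fix $a$ with $\Pr\{a+c\in G\}\ge\alpha/2$.

Suppose $\dim U>\kappa$. By Step 1, there are $b_0,\dots,b_\kappa\in[2n,3n]$ such that the map $\pi(f)=(f(a+b_t))_{t=0}^\kappa$ sends $U$ onto $\R^{\kappa+1}$. When $a+c\in G$, equation \eqref{eq:dict} gives
\[
\pi(F^c\phi)=\sum_{j\in S(a+c)}v_{a+c}(j)\,\theta_j,\qquad \theta_j:=(\gamma_{b_t}(j))_{t=0}^{\kappa}.
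\]
At most $(\kappa+1)l\le Q$ of the vectors $\theta_j$ are nonzero. So, when $a+c\in G$, the point $\pi(F^c\phi)$ lies in one of at most $Q^k$ fixed subspaces of dimension at most $\kappa$. The preimage of each is a proper subspace of $U$. By \eqref{eq:sz}, $\alpha/2\le Q^kk\eta=\alpha/4$, which is impossible.

\textit{Step 4: The period.} Start with $U_*=U(\{0\})$. Whenever some spread set $X$ with $0\in X\subset[0,\Delta]$ has $\sum_{c\in X}F^cU_*\ne U_*$, replace $U_*$ by this larger space. After $j$ replacements, $U_*=U(X_1+\dots+X_j)$ has dimension at least $j+1$. Step 3, with any missing sets taken to be $\{0\}$, shows that the process stops after fewer than $\kappa$ replacements and that $\dim U_*\le\kappa$ at the end.

The integers $c$ with $F^cU_*=U_*$ form a subgroup $q\Z$, with $q\ge0$. By the stopping rule, it contains every spread set $X$ with $0\in X\subset[0,\Delta]$. If $q\ge1$, let $P$ be the characteristic polynomial of the invertible map $F^q$ on $U_*$. Since $\phi\in U_*$, this proves (i).

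For (ii), let $X_0\subset G$ lie in a short interval and consist of pairwise incongruent elements with the same $S(a)$. The vectors $v_a$, $a\in X_0$, lie in a space of dimension $\kappa$. By \eqref{eq:dict} and injectivity of restriction, $\dim U(X_0)\le\kappa$. A set that is not spread has a subset with more than a fraction $\eta$ of its elements and a smaller span. After at most $\kappa-1$ such reductions, we reach a spread set $X\subset X_0$ with $|X|\ge\eta^{\kappa-1}|X_0|$. The translate $X-\min X$ is contained in $q\Z$, so $|X|=1$. Therefore $|X_0|\le\eta^{-k}\le Q^{6k^2}$.
\end{proof}

\end{document}
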